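\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\title{A Trimmed Vote That Gives Subspace Methods\\
the Optimal Margin Bound Against Corrupt Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Batch}{\mathrm{Batch}}
\newcommand{\Corr}{\mathrm{Corr}}

\begin{document}
\maketitle

\begin{abstract}
We study ensembles of hypotheses that each read $k$ of $n$ features, when an adversary may overwrite any $l$ features of a test instance. Let $r(l)$ be the fraction of $k$-subsets that meet a given set of $l$ features. The data dependent bound of Mesterharm, Izmailov, Alexander and Tsang, like the later randomized ablation certificates, needs a vote margin above $2r(l)$. It is vacuous once $l\ge (n/k)\ln 2$. We replace majority vote by an iterated trimmed mean of the same votes and prove the bound with $r(2l)$ in place of $2r(l)$. An instance with margin $\gamma$ then tolerates about $\frac{n}{2k}\ln\frac1{1-\gamma}$ corrupt features, and a unanimous instance tolerates $\lfloor (n-k)/2\rfloor$. Up to one vote, this threshold is optimal over all choices of subsets and all prediction rules. We also give a sampling algorithm that attains the threshold up to any slack $\eta$. Its time is polynomial in $n$ and $1/\eta$ for $l\le (n/k)(\log_2 n)^{0.99}$, and almost polynomial beyond that.
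\end{abstract}

\section{Introduction}

This paper is about classification when some features of each test instance may have been replaced by arbitrary values. Mesterharm, Izmailov, Alexander and Tsang~\cite{MIAS} approach this problem with subspace methods~\cite{Ho}, which train hypotheses on subsets of $k$ of the $n$ features and take a majority vote. Suppose that $l$ corrupt features can reach at most $c$ hypotheses. Their main theorem bounds the error under attack by the fraction of clean test instances that are not won by more than $2c$ votes, plus a sampling term. They also show that the fraction of hypotheses reached is smallest when all $k$-subsets are used. We call this smallest fraction $r(l)$. Their best margin threshold is therefore $2r(l)$.

Majority vote needs most hypotheses to be uncorrupt, which confines its guarantee to $l<(n/k)\ln2$ however accurate the hypotheses are. Our intuition is that corrupt votes are not scattered arbitrarily, since all of them pass through the same $l$ features. We therefore average the votes one feature at a time, and at each step discard the $l$ largest and $l$ smallest values. We call the result the \emph{trimmed vote}.

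Our main result is that the trimmed vote satisfies the bound of~\cite{MIAS} with threshold $r(2l)$. This is strictly smaller than $2r(l)$ whenever $k\ge2$, and it stays below $1$ up to $l=(n-k)/2$. No ensemble and no prediction rule can lower it by more than one vote. As the full ensemble is usually too large to list, our second result estimates the trimmed vote by sampling. The time is polynomial on a range of $l$ that exceeds the majority vote limit by an unbounded factor. The degree of the polynomial is large, and we report no experiments.

The closest later work is randomized ablation. Levine and Feizi~\cite{LF} sample the majority vote over all $k$-subsets and certify margins above $2r(l)$. Jia et al.~\cite{Jia} show that this is tight for that classifier, so a better threshold requires a different rule. Calzavara et al.~\cite{Cal} certify majority vote by solving a coverage problem. Hammoudeh and Lowd~\cite{HL} use disjoint subsets, which gives the threshold $2lk/n\ge2r(l)$. They also use run-off elections~\cite{Rez}, which need class scores as well as votes and reduce to majority vote for two labels. Our comparisons concern guarantees in terms of the vote margin at a given $k$.

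The passage from $2l$ to $l$ has precedents. Tram\`er~\cite{Tra} turns any detector for radius $2l$ into a classifier for radius $l$ by exhaustive search. Applying this to a vote that abstains at margins up to $r(2l)$ shows that some inefficient classifier has our threshold. PatchCleanser~\cite{XMM} certifies instances that are unanimous under all pairs of masks. In differential privacy, Steinke and Steinke~\cite{SS} combine values on overlapping subsets, most of which may be corrupt, by solving a hitting set problem. Our contribution is to reach the optimal threshold at every margin with no search for the corrupt features. Section~\ref{hard} shows that an efficient rule of this kind is unlikely to exist for general ensembles. Recursive voting and repeated trimming are themselves standard tools in Byzantine agreement~\cite{LSP,Dol}.

\section{Adversarial Learning Problem}

Labeled instances $(x,y)\in\mathbb R^n\times\{1,\dots,d\}$, with $d\ge2$, are drawn from a distribution $P$. The adversary sees $(x,y)$, knows the classifier, and presents any $z$ with $\|z-x\|_0\le l$. The \emph{corrupt error rate} is the probability of a wrong prediction under the worst such adversary. A randomized classifier flips its coins after $z$ is chosen. We assume throughout that $k,l\ge1$ and $k+2l\le n$.

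Write $[n]=\{1,\dots,n\}$ and $T+i=T\cup\{i\}$. The \emph{$k$-subset ensemble} has one hypothesis $f_S$ for each $S\subseteq[n]$ of size $k$, and the label $f_S(x)$ depends only on the features in $S$. The hypotheses are otherwise arbitrary and are fixed before the test set is drawn. They may be a single model applied to masked inputs, as in~\cite{LF}. With $S$ uniform, the \emph{margin} of $(x,y)$ is
\[
\gamma(x,y)=\Pr[f_S(x)=y]-\max_{y'\ne y}\Pr[f_S(x)=y'].
\]
We define the margin in the same way for any other list of subsets. The probability that a uniform $k$-subset meets a given set of $j$ features is
\[
r(j)=1-\binom{n-j}{k}\Big/\binom nk\ \ge\ 1-(1-k/n)^j\ \ge\ 1-e^{-jk/n}.
\]

\section{Trimmed Vote Data Dependent Bounds}

We first define the rule. The \emph{trimmed mean} of more than $2l$ numbers is their average after the $l$ largest and $l$ smallest are removed. Given a function $g$ from $k$-subsets to $[-1,1]$, set $M_g(S)=g(S)$ for $|S|=k$, and for $|T|<k$ set
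\[
M_g(T)=\text{the trimmed mean of }\bigl(M_g(T+i)\bigr)_{i\notin T}.
\]
To compare labels $y$ and $y'$ on an instance $z$, take
\begin{equation}\label{score}
g(S)=I(f_S(z)=y)-I(f_S(z)=y'),
\end{equation}
where $I$ is the indicator function. We say that $y$ \emph{beats} $y'$ if $M_g(\emptyset)>0$. Since $M_{-g}=-M_g$, two labels cannot beat each other. The trimmed vote scans the labels in order and replaces its current label whenever the next one beats it. If some label beats all others, these $d-1$ comparisons return it.

The following lemma bounds $M_g(\emptyset)$ using only the hypotheses that avoid a set $A$. The rule does not need to know $A$.

\begin{lemma}\label{trim}
For every $g$ with values in $[-1,1]$ and every $A\subseteq[n]$ with $|A|=l'\le l$,
\[
\bigl(1-r(l+l')\bigr)\bigl(1-M_g(\emptyset)\bigr)\le \E\bigl[(1-g(S))\,I(S\cap A=\emptyset)\bigr].
\]
\end{lemma}

\begin{proof}
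The function $V=1-M_g$ is nonnegative and obeys the same recursion as $M_g$. Let $T$ be disjoint from $A$ with $|T|=t<k$. Sort the values $V(T+i)$ as $v_1\le\dots\le v_{n-t}$. The first $l$ are nonnegative, the next $n-t-2l$ have mean $V(T)$, and each remaining value is at least $V(T)$. Hence
\[
\sum_{i\notin T\cup A}V(T+i)\ \ge\ v_1+\dots+v_{n-t-l'}\ \ge\ (n-t-l-l')V(T).
\]
Apply this for $t=0,\dots,k-1$. Each $k$-subset disjoint from $A$ is reached in $k!$ orders, so
\[
k!\sum_{S\cap A=\emptyset}V(S)\ \ge\ V(\emptyset)\prod_{t=0}^{k-1}(n-t-l-l')=k!\binom{n-l-l'}{k}V(\emptyset).
\]
Dividing by $k!\binom nk$ gives the result.
\end{proof}

\begin{theorem}\label{main}
If $\gamma(x,y)>r(2l)$, then the trimmed vote predicts $y$ on every $z$ with $\|z-x\|_0\le l$. Moreover, let $(x_1,y_1),\dots,(x_m,y_m)$ be independent uncorrupt samples from $P$ and let $\epsilon>0$. With probability at least $1-\exp(-2m\epsilon^2)$, the corrupt error rate of the trimmed vote is at most
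\[
\frac1m\sum_{i=1}^m I\bigl(\gamma(x_i,y_i)\le r(2l)\bigr)+\epsilon.
\]
\end{theorem}

\begin{proof}
Let $A$ be a set of $l$ features outside which $x$ and $z$ agree. Fix $y'\ne y$, let $g$ be as in~\eqref{score}, and let $g_0$ be the same function for $x$. The two agree on subsets that avoid $A$, and $1-g_0\ge0$. The right side of Lemma~\ref{trim} is therefore at most $\E[1-g_0(S)]\le1-\gamma(x,y)$. Rearranging gives
\begin{equation}\label{gap}
M_g(\emptyset)\ \ge\ \frac{\gamma(x,y)-r(2l)}{1-r(2l)}.
\end{equation}
So $y$ beats every other label when $\gamma(x,y)>r(2l)$. It follows that the corrupt error rate is at most $\Pr_P[\gamma(x,y)\le r(2l)]$. By Hoeffding's inequality~\cite{Hoe}, this probability exceeds its empirical value by more than $\epsilon$ with probability at most $\exp(-2m\epsilon^2)$.
\end{proof}

For the same ensemble, Theorem~1 of~\cite{MIAS} is this bound for majority vote with threshold $2r(l)$. The difference $2r(l)-r(2l)$ is the probability that $S$ meets both of two disjoint $l$-sets, which is positive for $k\ge2$. Thus the new bound is never larger on any test set. Under the approximation $r(j)\approx1-e^{-jk/n}$, the number of corrupt features tolerated at margin $\gamma$ rises from
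\[
\frac nk\ln\frac1{1-\gamma/2}\qquad\text{to}\qquad\frac n{2k}\ln\frac1{1-\gamma}.
\]
Table~\ref{radii} gives values from the exact thresholds.

\begin{table}[ht]
\centering
\caption{Largest $l$ allowed by each threshold for $n=784$ and $k=45$, the MNIST parameters of~\cite{LF}. The first row ignores divisibility.}\label{radii}
\begin{tabular}{llccccc}
\toprule
Method & Threshold & $\gamma=0.5$ & $0.8$ & $0.95$ & $0.99$ & $1$\\
\midrule
Disjoint subsets \cite{MIAS,HL} & $2lk/n$ & 4 & 6 & 8 & 8 & 8\\
Majority vote \cite{MIAS,LF,Jia} & $2r(l)$ & 4 & 8 & 10 & 11 & 11\\
Trimmed vote & $r(2l)$ & 5 & 13 & 24 & 37 & 369\\
\bottomrule
\end{tabular}
\end{table}

The gap also appears in the true error rates. Let each hypothesis vote $1$ if all its features are zero and $2$ otherwise, and let $P$ be concentrated on $(0,1)$. Majority vote has corrupt error rate $1$ as soon as $r(l)>1/2$. The trimmed vote has corrupt error rate $0$ for every $l\le(n-k)/2$.

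Lemma~\ref{trim} also covers certificates that use the positions of the wrong votes. Suppose that, for every $l$-set $A$, the label $y$ wins the majority strictly whatever the hypotheses meeting $A$ vote. Then $\E[g_0(S)I(S\cap A=\emptyset)]>r(l)$. The right side of the lemma is below $1-2r(l)\le1-r(2l)$, so the trimmed vote is correct too.

The price is that the rule depends on $l$. If only $l'\le l$ features are corrupt, the lemma gives the threshold $r(l+l')$. On a clean instance with margin at most $r(l)$, the trimmed vote may differ from the majority.

\section{Trimmed Vote Hypotheses Generation}

This section considers other choices of feature subsets. We show that they cannot improve the threshold by more than one vote, and that part of the gain is available with few hypotheses.

\subsection{Arbitrary Feature Subsets}

The next bound applies to every classifier, including those that read the instance directly and have unlimited time.

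\begin{theorem}\label{optimal}
Take any list of $h$ feature subsets, each of size at least $k$. There are hypotheses on these subsets and a distribution $P$ such that every instance has margin at least $r(2l)-1/h$, yet every classifier has corrupt error rate at least $1/2$.
\end{theorem}

\begin{proof}
A random set of $2l$ features meets each listed subset with probability at least $r(2l)$. So some $2l$-set $D$ meets $c\ge h\,r(2l)$ of them, as in Theorem~2 of~\cite{MIAS}. For $y\in\{1,2\}$, let $x^y$ equal $y$ on $D$ and $0$ elsewhere. Let $P$ be uniform on $(x^1,1)$ and $(x^2,2)$.

A hypothesis that meets $D$ votes $1$ if its first feature in $D$ equals $1$, and votes $2$ otherwise. The other hypotheses are constant and are divided as evenly as possible between the two labels. Both margins are at least $(c-1)/h$. The adversary can turn either instance into the same point, equal to $1$ on one half of $D$ and $2$ on the other half. Any prediction there is wrong with probability at least $1/2$.
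\end{proof}

Hence a bound of the form in Theorem~\ref{main} with a threshold below $r(2l)-1/h$ is false for every prediction rule.

\subsection{Subsets of Feature Blocks}

Assuming divisibility, split the features into $n'=k'n/k$ equal blocks and train one hypothesis on each union of $k'$ blocks. Each hypothesis still reads $k$ features, and at most $l$ blocks are corrupt. Theorem~\ref{main} applies with $(n',k')$ in place of $(n,k)$ when $k'+2l\le n'$. The case $k'=1$ recovers the fixed-split bound of~\cite{MIAS}, and every $k'\ge2$ gives a strictly smaller threshold.

For example, with $n/k=13$ and $k'=2$ there are $325$ hypotheses, and a unanimous instance tolerates $12$ corrupt features. The fixed split tolerates $6$, and the majority vote bound allows at most $8$ for any ensemble. Pairs of blocks also appear in~\cite{SS}, where they are combined by computing a minimum vertex cover.

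\section{Decreasing Trimmed Vote Cost}

For $k\le n/2$, one exact comparison takes $O(k^2\binom nk)$ arithmetic operations using linear time selection. This is nearly linear in the size of the ensemble. For large $k$ we need to sample, but sampling each of the $k$ nested means separately has cost exponential in $k$.

We instead write the trimmed vote as an ordinary average plus corrections of total weight $O(kl/n)$, and estimate the corrections recursively at several accuracies. This follows the multilevel Picard method~\cite{EHJK,BJK}. The added difficulty is that a correction depends on extreme values, and about $n/l$ features must be examined to find one. We avoid paying this factor at each level by letting one recursive call serve many features.

In this section we assume $k+2l\le n/2$ and write $\lambda=kl/n$. An arithmetic operation, a random draw, or an evaluation of a hypothesis has unit cost. Fix $g$, write $M=M_g$, and fix an integer $p$ and a real $K$ with
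\begin{equation}\label{params}
p\ge\max(8,\log_2n),\qquad 2\le K\le p,\qquad 800K\lambda\le p.
\end{equation}
Let $\|X\|_p=(\E|X|^p)^{1/p}$. For independent copies $X_1,\dots,X_q$ of $X$ we use the standard bound
\begin{equation}\label{moment}
\Bigl\|\frac1q\sum_{a=1}^q X_a-\E X\Bigr\|_p\le2\sqrt{p/q}\,\|X\|_p.
\end{equation}
It follows from symmetrization, Khintchine's inequality with constant $\sqrt p$, and the triangle inequality in $L^{p/2}$.

\subsection{Trimming as a Correction}

Let $H(Z)$ be the mean of the $l$ largest entries of a vector $Z$, and let $\bar Z$ be the mean of all its entries. For $|T|=t<k$ and $Z=(M(T+i))_{i\notin T}$, define
\[
N(T)=2\bar Z-H(Z)+H(-Z)\in[-2,2],\qquad w_t=\frac{l}{n-t-2l}\le\frac{2l}n.
\]
Since $(n-t)\bar Z=(n-t-2l)M(T)+lH(Z)-lH(-Z)$, we have $M(T)=\bar Z+w_tN(T)$. Iterating gives, for $|T|\le k$,
\begin{equation}\label{unroll}
M(T)=\E g(R_k)+\sum_{s=|T|}^{k-1}w_s\,\E N(R_s),
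\end{equation}
where $R_s$ is a uniform $s$-set containing $T$.

Next we express $N(T)$ through expectations, using a capped form of the Rockafellar--Uryasev formula for a tail mean~\cite{RU}. A \emph{batch} for $T$ is a uniform subset $B\subseteq[n]\setminus T$ of size $b=\lceil(n-t)/l\rceil$. Put $\kappa=bl/(n-t)\in[1,2]$. For $v\in\mathbb R^B$, let
\[
Y_\theta(v)=\theta+\frac1\kappa\Bigl(\text{sum of the $\min(p,b)$ largest numbers }(v_i-\theta)_+\Bigr).
\]
Here $\theta$ ranges over the set $\Theta$ of multiples of $2^{-p}$ in $[-1,1]$. Define
\[
\Phi(v)=\bigl(\bar v,\ (Y_\theta(v))_{\theta\in\Theta},\ (Y_\theta(-v))_{\theta\in\Theta}\bigr),\qquad
\Gamma(a,a^+,a^-)=2a-\min_\theta a^+_\theta+\min_\theta a^-_\theta.
\]
In the maximum norm, $\Phi$ is $p$-Lipschitz and $\Gamma$ is $4$-Lipschitz. The vector $\Phi(v)$ has $2^{p+2}+3\le3^p$ coordinates.

\begin{lemma}\label{batch}
Let $B$ be a batch for $T$. Let $\hat Z\in[-1,1]^B$ be a random vector with $\|\max_{i\in B}|\hat Z_i-M(T+i)|\|_p\le\delta$, where $\delta\ge2^{-p}$. Then
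\[
|\Gamma(\E\Phi(\hat Z))-N(T)|\le16\delta.
\]
\end{lemma}

\begin{proof}
We first show that every fixed $Z\in[-1,1]^{[n]\setminus T}$, with restriction $Z_B$ to $B$, satisfies
\begin{equation}\label{tail}
\Bigl|\min_{\theta\in\Theta}\E Y_\theta(Z_B)-H(Z)\Bigr|\le2^{1-p}.
\end{equation}
Let $G_c$ count the members of $B$ in a fixed $c$-subset of $[n]\setminus T$, and put $\phi(c)=\E\min(G_c,p)/\kappa$. Since $\E G_c=\kappa c/l$, we have $\phi(c)\le c/l$. For $c\le l$,
\[
\E(G_c-p)_+\le\E\binom{G_c}{p+1}\le\frac{2^{p+1}}{(p+1)!}\le2^{-p}.
\]
As $\phi$ is nondecreasing, $\phi(c)\ge\min(c/l,1)-2^{-p}$ for all $c$. With $c(\tau)=|\{i:Z_i>\tau\}|$, we have for every $\theta\in[-1,1]$
\[
\E Y_\theta(Z_B)=\theta+\int_\theta^1\phi(c(\tau))\,d\tau,\qquad
H(Z)=-1+\int_{-1}^1\min(c(\tau)/l,1)\,d\tau.
\]
So $\E Y_\theta(Z_B)\ge H(Z)-2^{1-p}$. When $\theta$ is the $l$-th largest entry of $Z$, we get $\E Y_\theta(Z_B)\le H(Z)$. Rounding this $\theta$ up to $\Theta$ adds at most $2^{-p}$. This proves~\eqref{tail}.

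Now take $Z_i=M(T+i)$. Let $\xi=\max_{i\in B}|\hat Z_i-Z_i|$ and $\xi'=(\xi-4\delta)_+$. Then
\[
\E\xi'\le\E\xi^p/(4\delta)^{p-1}\le4^{1-p}\delta\le\delta/p.
\]
Let $Z^\pm$ be $Z\pm4\delta$ clipped to $[-1,1]$. On $B$ we have $Z^--\xi'\le\hat Z\le Z^++\xi'$. Since $Y_\theta$ is monotone and $p$-Lipschitz,
\[
\E Y_\theta(Z^-_B)-\delta\le\E Y_\theta(\hat Z)\le\E Y_\theta(Z_B^+)+\delta.
\]
Apply~\eqref{tail} to $Z^\pm$ and use $|H(Z^\pm)-H(Z)|\le4\delta$. This puts $\min_\theta\E Y_\theta(\hat Z)$ within $7\delta$ of $H(Z)$. The same holds for $-\hat Z$ and $-Z$. The expected mean of $\hat Z$ is within $\delta$ of $\bar Z$. The total error is at most $2\delta+7\delta+7\delta$.
\end{proof}

\subsection{Multilevel Sampling Method}

Let $Q=p^{14}$. We define two procedures for $|T|=t<k$ and levels $j\ge0$. The procedure $\Batch_j(T,B)$ estimates $(M(T+i))_{i\in B}$, and $\Corr_j(T)$ estimates $N(T)$. At level $0$ both return zero. Every call uses fresh randomness.

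\medskip\noindent\textbf{Procedure $\Corr_j(T)$, $j\ge1$.} For each $u=1,\dots,j$, average
\[
\Phi(\Batch_u(T,B))-\Phi(\Batch_{u-1}(T,B))
\]
over $Q^{j-u+1}$ independent batches $B$. Add these $j$ averages to $\Phi(0)$ and return $\Gamma$ of the sum.

\medskip\noindent\textbf{Procedure $\Batch_j(T,B)$, $j\ge1$.}
\begin{enumerate}
\item For each $i\in B$, start with the average of $g$ over $Q^j$ independent uniform $k$-sets containing $T+i$.
\item For each $u=1,\dots,j-1$, put $q=Q^{j-u}$. Extend $B$ uniformly at random to a \emph{pool} $W\subseteq[n]\setminus T$ of size $\min(n-t,\max(|B|,qk))$. Run $q$ independent rounds with this pool. Add to the estimate for $i$ the average of the values that $i$ receives.
\item Clip each estimate to $[-1,1]$.
\end{enumerate}
A \emph{round} picks $s\in\{t+1,\dots,k-1\}$ with probability $w_s/p$. These probabilities sum to at most $2\lambda/p\le1$, and with the remaining probability every feature receives $0$. Given $s$, order $W$ at random and cut it into consecutive segments of length $s-t$. If there is a remainder, use the last $s-t$ positions as one more segment. For each segment $D$, compute
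\[
p\,\bigl(\Corr_u(T\cup D)-\Corr_{u-1}(T\cup D)\bigr).
\]
Each feature receives the value of the first segment that contains it.

To state the accuracy of these procedures, put
\[
J=\lfloor p/\log_2K\rfloor,\qquad\beta=136Kl/n,\qquad\delta_j(t)=K^{-j}(1+\beta)^{k-1-t}.
\]
For $j\le J$ and $t<k$ we have $\delta_j(t)\ge K^{-j}\ge2^{-p}$.

\begin{lemma}\label{error}
Let $0\le j\le J$ and $|T|=t<k$. Let $B$ be a uniform subset of $[n]\setminus T$ of any fixed positive size. Then
\begin{align}
\Bigl\|\max_{i\in B}|\Batch_j(T,B)_i-M(T+i)|\Bigr\|_p&\le\delta_j(t),\label{eB}\\
\|\Corr_j(T)-N(T)\|_p&\le17\delta_j(t).\label{eC}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $j$, for all $T$ at once. The case $j=0$ holds because $|M|\le1$ and $|N|\le2$. Let $j\ge1$, and write $\delta=\delta_j(t)$ and $\rho=K/\sqrt Q\le p^{-6}$. For~\eqref{eB}, fix $i\notin T$ and condition on $i\in B$.

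\emph{Bias of $\Batch_j$.} The set $W\setminus\{i\}$ is uniform. Given $W$ and $s$, symmetry shows that the segment $D$ assigned to $i$ is uniform among the $(s-t)$-subsets of $W$ containing $i$. So $T\cup D$ is a uniform $s$-set $R_s$ containing $T+i$. The sum over $u$ telescopes, and the mean of the estimate before clipping is
\[
\E g(R_k)+\sum_{s=t+1}^{k-1}w_s\,\E\,\Corr_{j-1}(R_s).
\]
By~\eqref{unroll} and induction, this differs from $M(T+i)$ by at most
\[
\frac{34l}{n}\sum_{s=t+1}^{k-1}\delta_{j-1}(s)\le\frac{34Kl}{n\beta}\,\delta=\frac\delta4.
\]

\emph{Fluctuation of $\Batch_j$.} Fix $u$, and let $X$ be the value that $i$ receives in one round. Both calls that define $X$ estimate the same number. So by induction, even conditionally on $W$, $s$ and $D$,
\[
\|X\|_p\le\sigma:=34p\,\delta_{u-1}(t)=34pK^{j-u+1}\delta.
\]
Given $W$, the rounds are independent. By~\eqref{moment}, their average is within $2\sqrt{p/q}\,\sigma$ of $\E[X\mid W]$ in $L^p$.

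We claim that $\E[X\mid W]$ is within the same distance of $\E X$. This is immediate if $W=[n]\setminus T$, so assume $|W|\ge qk$. We adapt Hoeffding's argument for U-statistics~\cite{Hoe}. For a $(k-t-1)$-set $U\subseteq[n]\setminus(T+i)$, let $F(U)$ be the mean that $X$ would have if the other members of its segment were drawn uniformly from $U$. Then $|F|\le\sigma$, and $\E[X\mid W]$ is the average of $F(U)$ over $U\subseteq W\setminus\{i\}$.

Draw independent uniform sets $U_1,\dots,U_q$ of this size, and generate $W\setminus\{i\}$ as a uniform superset of their union. There is room because $q(k-t-1)\le|W|-1$. By symmetry, $W$ has the correct distribution, and given $W$ each $U_a$ is uniform in $W\setminus\{i\}$. Therefore
\[
\E[X\mid W]=\E\Bigl[\frac1q\sum_{a=1}^qF(U_a)\Bigm|W\Bigr].
\]
Jensen's inequality and~\eqref{moment} prove the claim.

Including step~1, the estimate before clipping deviates from its mean in $L^p$ by at most
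\[
2\sqrt p\,Q^{-j/2}+\sum_{u=1}^{j-1}136p^{3/2}K\rho^{j-u}\delta\ \le\ 274p^{5/2}\rho\,\delta\ \le\ \frac\delta4,
\]
where the last step uses $p\ge8$. Clipping does not increase the error. So the final error $e_i$ satisfies $\E[|e_i|^p\mid i\in B]\le(\delta/2)^p$. Removing the conditioning,
\[
\E\max_{i\in B}|e_i|^p\le\sum_{i\notin T}\Pr[i\in B]\,(\delta/2)^p\le n2^{-p}\delta^p\le\delta^p.
\]
This proves~\eqref{eB}.

\emph{Error of $\Corr_j$.} The vector passed to $\Gamma$ has mean $\E\Phi(\Batch_j(T,B))$, again by telescoping. By~\eqref{eB} and Lemma~\ref{batch}, $\Gamma$ of this mean is within $16\delta$ of $N(T)$. Each coordinate of the difference at level $u$ has $L^p$ norm at most
\[
p\bigl(\delta_u(t)+\delta_{u-1}(t)\bigr)\le2pK^{j-u+1}\delta.
\]
By~\eqref{moment}, each coordinate of the sum deviates from its mean in $L^p$ by at most
\[
\sum_{u=1}^j4p^{3/2}\rho^{j-u+1}\delta\le8p^{3/2}\rho\,\delta.
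\]
Taking the maximum over at most $3^p$ coordinates costs a factor $3$, and applying $\Gamma$ costs a factor $4$. Since $96p^{3/2}\rho\le1$, we obtain~\eqref{eC}.
\end{proof}

\begin{theorem}\label{fast}
Under~\eqref{params}, let $\hat M$ be the trimmed mean of $\Batch_J(\emptyset,[n])$. Then $\|\hat M-M(\emptyset)\|_p\le2^{-p/4}$, and the expected cost of computing $\hat M$ is $\exp(O(p\log p/\log K))$.
\end{theorem}

\begin{proof}
The trimmed mean is $1$-Lipschitz in the maximum norm. By Lemma~\ref{error}, the error is at most
\[
\delta_J(0)\le K2^{-p}e^{136K\lambda}\le2^{-p/2}e^{0.17p}\le2^{-p/4}.
\]

For the cost, a round that picks $s$ has at most $2|W|/(s-t)$ segments. The expected number of segments in a round is therefore at most
\[
\frac{2l}{np}\cdot2|W|(1+\ln k)\le\frac{4l|W|}{n}.
\]
When $B$ is a batch, $|W|\le\max(2n/l,qk)$, so this is at most $4pq$. Apart from its recursive calls, a procedure at level $j$ costs at most $CQ^j$, where $C=2^{O(p)}$. Let $\alpha_j$ and $\alpha'_j$ be the largest expected costs of $\Batch_j$ on a batch and of $\Corr_j$. Then
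\begin{align*}
\alpha_j&\le CQ^j+\sum_{u=1}^{j-1}4pQ^{2(j-u)}(\alpha'_u+\alpha'_{u-1}),\\
\alpha'_j&\le CQ^j+\sum_{u=1}^{j}Q^{j-u+1}(\alpha_u+\alpha_{u-1}).
\end{align*}
Induction gives $\alpha_j\le CQ^{4j}$ and $\alpha'_j\le3CQ^{4j+1}$. Indeed, under these bounds the first sum is at most $48pCQ^{4j-1}$ and the second is at most $2CQ^{4j+1}$. The initial call has $B=[n]$, which multiplies the bound by at most $n\le2^p$. Finally, $Q^{4J}\le p^{56p/\log_2K}$, and the factor $2^{O(p)}$ is absorbed because $K\le p$.
\end{proof}

\subsection{Sampled Data Dependent Bounds}

We can now sample both the predictions and the test statistic. Fix a slack $\eta$ with $0<\eta\le1-r(2l)$, since no margin can exceed the threshold by more. Put $L=\log_2(nd/\eta)$. For test instance $i$, let $\hat\gamma_i$ be its margin among $\lceil2\eta^{-2}\ln(1/\eta)\rceil$ independent uniform $k$-subsets, drawn afresh for each instance.

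\begin{corollary}\label{sampled}
There is a randomized classifier with expected prediction cost
\[
(nd/\eta)^{O\left(1+\log L/\log(2L/\lambda)\right)}
\]
that has the following properties. If $\gamma(x,y)\ge r(2l)+\eta$ and $\|z-x\|_0\le l$, it predicts $y$ on $z$ with probability at least $1-\eta$. With probability at least $1-\exp(-2m\epsilon^2)$, its corrupt error rate is at most
\[
\frac1m\sum_{i=1}^mI\bigl(\hat\gamma_i<r(2l)+2\eta\bigr)+\epsilon+2\eta.
\]
\end{corollary}

\begin{proof}
From $\eta\le1-r(2l)\le e^{-2\lambda}$ we get $\lambda\le L$. So $p=\lceil1600L\rceil$ and $K=\min(p,2L/\lambda)$ satisfy~\eqref{params}. Run the trimmed vote with $\hat M$ in place of $M_g(\emptyset)$. Theorem~\ref{fast} gives the cost.

If $\gamma(x,y)\ge r(2l)+\eta$, then by~\eqref{gap} each exact comparison involving $y$ favors $y$ by at least $\eta$. By Markov's inequality, its estimate fails to favor $y$ with probability at most $2^{-p/4}/\eta\le\eta/d$. A union bound proves the first property. The corrupt error rate is thus at most $\Pr[\gamma<r(2l)+\eta]+\eta$.

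Now suppose that an instance has $\gamma<r(2l)+\eta$. Hoeffding's inequality, applied to its strongest wrong label, shows that $\hat\gamma\ge r(2l)+2\eta$ with probability at most $\eta$. Hence
\[
\Pr[\gamma<r(2l)+\eta]\le\Pr[\hat\gamma<r(2l)+2\eta]+\eta.
\]
The $\hat\gamma_i$ are independent and identically distributed, so one more use of Hoeffding's inequality completes the proof.
\end{proof}

The cost is polynomial in $nd/\eta$ when $\lambda\le L^{1-a}$ for a fixed $a>0$. This includes all $l\le(n/k)(\log_2n)^{0.99}$, whereas the majority vote bound needs $l<(n/k)\ln2$. For every $l$ allowed in this section, the cost is at most $(nd/\eta)^{O(\log\log(nd/\eta))}$.

\section{Difficult Ensembles}\label{hard}

For a general list $\mathcal S$ of feature subsets, let $r_{\mathcal S}(j)$ be the largest fraction of them that $j$ features can meet. Exhaustive search as in~\cite{Tra} attains the threshold $r_{\mathcal S}(2l)$. The next result indicates that an efficient rule has to use the structure of the ensemble, as the trimmed vote does.

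\begin{theorem}
Suppose a deterministic polynomial time algorithm is given a list $\mathcal S$ of two-element subsets, the number $l$, and the votes on a corrupt instance. Suppose it returns the correct label whenever the uncorrupt margin exceeds $r_{\mathcal S}(2l)$. Then $\mathrm{NP}\cap\mathrm{coNP}=\mathrm P$.
\end{theorem}

\begin{proof}
The standard reduction~\cite{GJ} maps a 3-CNF formula with $v$ variables and $c$ clauses to a graph whose minimum vertex cover has size $v+2c$ if the formula is satisfiable, and is larger otherwise. Given an input to a problem in $\mathrm{NP}\cap\mathrm{coNP}$, apply this to the problem and to its complement, and pad with isolated edges. We get disjoint graphs $G_1,G_2$ and a number $l$. One graph $G_y$ has minimum cover size $l$, the other has a larger one, and $y$ determines the answer.

Take the vertices as features and the edges as $\mathcal S$. No $2l$ vertices cover both graphs, so $r_{\mathcal S}(2l)<1$. Let an edge of $G_a$ vote $a$ if one of its features is nonzero, and $3-a$ otherwise. The indicator vector of a minimum cover of $G_y$ has margin $1$ for label $y$, and the zero vector is within distance $l$ of it. Running the algorithm on the votes for the zero vector therefore finds $y$.
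\end{proof}

\section{Future Work}

We did not obtain polynomial time when $kl/n$ is of order $\log(nd/\eta)$, where Corollary~\ref{sampled} has a $\log\log$ factor in the exponent. The constants in the sampling method are also far too large for practical use. The exact rule on feature blocks is inexpensive, and it would be the natural starting point for measuring certified and clean accuracy on real data.

\section{Conclusion}

The $n/k$ limit on the corruption tolerated by subspace methods comes from majority vote. Trimming the same votes one feature at a time lowers the margin needed in the data dependent bound from $2r(l)$ to $r(2l)$, which is optimal up to one vote. The new threshold can be attained up to any slack by sampling, in polynomial time on a range of $l$ beyond the reach of the majority vote bound.

\end{document}
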